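# A Heritability Threshold for the Long Term Response to Proportionate Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The response to selection equation predicts one generation of a breeding run from the heritability $h^2=V_A/V$. We ask how much heritability is needed to control a whole run. The model is the univariate marginal distribution algorithm (UMDA) with proportionate selection, $n$ binary loci, an infinite population and no mutation, started from the uniform distribution. We assume $h^2\ge1-\varepsilon$ in every population in linkage equilibrium, and we measure a run by the sum of its selection intensities. For every $\varepsilon<1$ the average fitness converges to the optimum. If $\varepsilon\le10^{-6}/n$, the sum is $O(n)$, as it is for linear functions. If $\varepsilon$ exceeds a constant times $\log^4n/n$, the sum can be at least $2^{n/2}$. If $\varepsilon n/\log^4n\to\infty$, it can be at least $2^{n-o(n)}$. In this last case our examples, which use weak selection, let every allele combination at $n-o(n)$ loci take over the population in turn, although realized heritability never falls below $1-2\varepsilon$. The lower bounds on the sum also hold for two-parent recombination with uniform crossover.

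## 1 Introduction

Mühlenbein (1997) derived an exact equation for the response of UMDA to proportionate selection. Its leading term is Fisher's, the additive genetic variance $V_A$ divided by the average fitness. In Section 11 of that paper he drew a conclusion about entire runs. Nonlinearity need not be an obstacle, he argued, as long as $V_A$ keeps a reasonable share of the variance $V$. He expected this both for UMDA and for two-parent recombination. The size of the share was left open.

Quantitative geneticists have debated a related question. Hill et al. (2008) collected evidence that genetic variance is mostly additive. Carter et al. (2005) and Hansen (2013) stressed that gene interactions change the additive effects as selection proceeds, so that variance components can mislead over many generations.

We study the question under a very favourable hypothesis: the additive share is at least $1-\varepsilon$ at *all* gene frequencies. Heritability then cannot decay during the run. It turns out that Mühlenbein's conclusion is right for convergence, whatever $\varepsilon<1$ may be. But the amount of selection needed has a threshold. Its worst case is linear in $n$ for $\varepsilon\le10^{-6}/n$, and exponential in $n$ once $\varepsilon$ is larger by a factor of order $\log^4n$. No fixed heritability below one is sufficient.

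The closest earlier lower bounds are of two kinds. The first concerns adaptive walks of a single genotype. Kaznatcheev (2013), using a theorem of Matoušek and Szabó (2006), obtained superpolynomial walks on landscapes without reciprocal sign epistasis. Kaznatcheev and Volgering (2026) give recent examples with sparse interactions. Long walks do not imply long runs of UMDA, as we will see in Section 8.

The second kind concerns learning in games with a common payoff. Weak selection corresponds there to the multiplicative weights rule (Chastain et al., 2014). Anagnostides et al. (2026) proved exponential convergence times for this rule with two players, and doubly exponential times for fictitious play with many players. None of these papers bounds the epistatic variance of its examples. Our examples have almost none, and Theorem 3 shows that it cannot be reduced by more than a polylogarithmic factor.

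Section 2 defines the model, and Section 3 proves convergence. Sections 4 and 5 contain the upper bound. Section 6 gives a test for heritability which looks at only two loci at a time. The examples are built in Sections 7 and 8. Two verifications are placed in appendices.

Throughout, genes are binary, the population is infinite, selection is proportionate and there is no mutation. Runs start from the uniform distribution. Constants in $O(\cdot)$ are absolute.

## 2 Response to selection and heritability

Let $f(x)>0$ be the fitness of $x\in\{0,1\}^n$. A population in Robbins' proportions (linkage equilibrium) is described by the frequencies $p_i$ of allele 1. Put $q_i=1-p_i$ and $v_i=p_iq_i$. The average fitness $W(p)$ is multilinear and equals $f$ at the vertices of the cube. We write $W_i$ and $W_{ij}$ for its partial derivatives. Thus $W_i(x)$ is the effect of locus $i$ on the background $x$, and it does not depend on $x_i$. Fisher's decomposition of the variance is

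$$V=\sum_{k=1}^nV_k,\qquad V_k=\sum_{|J|=k}(\partial_JW)^2\prod_{i\in J}v_i,\qquad V_A=V_1. \tag{1}$$

UMDA is the iteration

$$p_i(t+1)=p_i(t)+v_iW_i/W. \tag{2}$$

The response is $R(t)=W(t+1)-W(t)$. It is positive unless $p(t+1)=p(t)$ (Baum & Eagon, 1967; Mühlenbein, 1997, Theorem 10). The selection differential is $S=V/W$ and the selection intensity is $I=\sqrt V/W$. Realized heritability is $b=R/S$, and heritability in the narrow sense is $h^2=V_A/V$.

**Definition:** Let $0\le\varepsilon<1$. A function is *$\varepsilon$-heritable* if $V_A(p)\ge(1-\varepsilon)V(p)$ for all $p\in[0,1]^n$.

The property survives scaling, adding a constant and renaming alleles. It also passes to every *face*, that is, to the function obtained by fixing some loci. It implies

$$V_2\le\varepsilon'V_A,\qquad\varepsilon'=\varepsilon/(1-\varepsilon). \tag{3}$$

Counting generations is a poor way to compare functions under proportionate selection, since adding a constant to $f$ slows any run at will. We use instead the *total selection intensity*

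$$I_{\rm tot}=\sum_{t\ge0}I(t).$$

A gene frequency changes by $\mathrm{cov}(x_i,f)/W$ in one generation. Hence

$$|p_i(t+1)-p_i(t)|\le I(t)/2. \tag{4}$$

This holds for two-parent recombination as well (Mühlenbein, 1997, Theorem 8).

For a single generation, high heritability gives a good prediction. The next lemma bounds the higher terms in Mühlenbein's exact equation, his Theorem 13.

**Lemma 1** *Let $f$ be $\varepsilon$-heritable and $0<I^2\le3/2$. Then for UMDA $|b-h^2|\le\sqrt\varepsilon\,I$.*

**Proof:** By (2),
$$W(t+1)=E\Big[f(x)\prod_i\big(1+(x_i-p_i)W_i/W\big)\Big].$$
Expand the product. The terms of order zero and one contribute $W+V_A/W$. The remainder is orthogonal to all linear functions. With $a=V_A/W^2\le3/2$, its mean square is at most $e^a-1-a\le a^2$. So $|R-V_A/W|\le\sqrt{\varepsilon V}\,V/W^2$. Now divide by $S$. □

## 3 Convergence to the optimum

**Theorem 1** *If $f$ is $\varepsilon$-heritable for some $\varepsilon<1$, then for UMDA $W(t)\to\max f$.*

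**Proof:** Consider a face with two free loci. Let $a_0,a_1$ be the effects of the first locus on its two backgrounds, and $b_0,b_1$ those of the second. In the interior of the face, (3) reads
$$W_{12}^2\le\varepsilon'\big(W_1^2/v_2+W_2^2/v_1\big).$$
If $a_0a_1\le0$, the infimum of $W_1^2/v_2$ over $p_2$ is zero. The same holds for the other locus. Therefore

$$a_0a_1>0,\quad\text{or}\quad b_0b_1>0,\quad\text{or } f \text{ is constant on the face.} \tag{5}$$

It follows that every genotype which is not optimal has a fitter neighbour. This is a version, allowing ties, of a result of Poelwijk et al. (2011). Among the shortest paths from the genotype to a fixed optimum, take one with the largest sum of fitness values. Suppose a step with gain $a_0\le0$ is followed by one with gain $b_1>0$. In the opposite order the gains are $b_0$ and $a_1$, where $b_0+a_1=a_0+b_1$. By (5), $b_0>0$ or $a_1<0$. In both cases $b_0>a_0$, so the opposite order has a larger sum. Hence all positive gains come first, and the first step is an improvement.

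By (5), two neighbours of equal fitness have the same vector of signs of the effects $W_i(x)$. The genotypes reachable from a given one by neutral steps therefore form a face, on which this sign vector is constant. These neutral faces are disjoint.

Since $W$ increases strictly outside fixed points, every limit point of the run is a fixed point. There $V_A=0$, hence $V=0$, so the point lies in a neutral face. The steps tend to zero, so the limit points form a connected set and lie in a single neutral face. Suppose it is not optimal. Then some locus $i$ is fixed on it, say at 0, with $W_i>0$ near the face. The positive number $p_i(t)$ eventually increases and cannot tend to 0. This is a contradiction. □

## 4 Gene effects when heritability is close to one

In this section and the next we assume $\varepsilon n\le10^{-6}$ and put $\beta=70\sqrt{\varepsilon n}\le0.07$. We show that the vector of gene effects hardly depends on the background. The variance naturally controls its Euclidean norm, but we will need the sum of absolute values.

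**Theorem 2** *Let $f$ be $\varepsilon$-heritable with $\varepsilon n\le10^{-6}$. Then for all genotypes $x,y$*

$$\sum_i|W_i(x)-W_i(y)|\le\beta\sum_i|W_i(x)|. \tag{6}$$

**Proof:** Put $\theta=\pi\sqrt{\varepsilon'n/2}\le2.23\sqrt{\varepsilon n}$. For a set $J$ of loci, write $\nabla_J=(W_i)_{i\in J}$. Let $\Gamma_J$ be the maximum of $\|\nabla_J\|_2$ on the face where the loci outside $J$ agree with $x$. By multilinearity it is attained at a vertex.

Start at the centre of this face. Move the frequencies of a subset $T\subseteq J$ to prescribed values in $\{0,1\}$, each at unit speed. At time $s$ their variance is $v=1/4-s^2$, and $\int_0^{1/2}ds/\sqrt v=\pi/2$.

First let $T=J$. Then (3) gives $v\sum_{i,j\in J}W_{ij}^2\le2\varepsilon'\|\nabla_J\|_2^2$, so
$$\|d\nabla_J/ds\|_2\le\sqrt{2\varepsilon'n/v}\,\|\nabla_J\|_2 .$$
Hence $\nabla_J$ changes by at most $\theta\Gamma_J$ in Euclidean norm, and its norm changes by a factor between $e^{-\theta}$ and $e^\theta$. In particular

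$$\Gamma_J\le e^{2\theta}\|\nabla_J(x)\|_2. \tag{7}$$

For general $T$, (3) gives $v\sum_{i\in J\setminus T,\,j\in T}W_{ij}^2\le\varepsilon'\Gamma_J^2$. So $\nabla_{J\setminus T}$ changes by at most $\frac\pi2\sqrt{\varepsilon'|T|}\,\Gamma_J$ in Euclidean norm, and by at most $\theta\sqrt{|T|}\,\Gamma_J$ in the norm $\|\cdot\|_1$.

Now group the loci by the size of their effects. Let $T_k=\{i:2^{k-1}<|W_i(x)|\le2^k\}$ and $n_k=|T_k|$. The loci of effect zero form $T_{-\infty}$. Let $J_k=\bigcup_{l\le k}T_l$, and let $P_k$ be the centre of the face belonging to $J_k$. For large $k$ this is the centre $P$ of the cube. For $i\in T_l$,
$$W_i(x)-W_i(P)=\big[W_i(x)-W_i(P_l)\big]+\sum_{k>l}\big[W_i(P_{k-1})-W_i(P_k)\big].$$
The absolute values of the first bracket, summed over $T_l$, give at most $\theta\sqrt{n_l}\,\Gamma_{J_l}$. This vanishes for $l=-\infty$ by (7). Those of the bracket with index $k$, summed over $J_{k-1}$, give at most $\theta\sqrt{n_k}\,\Gamma_{J_k}$. By (7) and the Cauchy–Schwarz inequality,
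$$\|\nabla W(x)-\nabla W(P)\|_1\le2\theta e^{2\theta}\sum_{l\le k}\sqrt{n_k2^k}\sqrt{n_l2^l}\;2^{(l-k)/2}\le\frac{2\theta e^{2\theta}}{1-2^{-1/2}}\sum_kn_k2^k .$$
This is at most $32\sqrt{\varepsilon n}\,\|\nabla W(x)\|_1$. The same estimate holds for $y$. The left side $\Delta$ of (6) thus satisfies $\Delta\le32\sqrt{\varepsilon n}\,(2\|\nabla W(x)\|_1+\Delta)$, which gives the theorem. □

Name the alleles so that $(1,\dots,1)$ is optimal. Let $c_i\ge0$ be the effects at this genotype, and put
$$\gamma=\max f-W,\qquad\ell=\sum_iq_ic_i .$$

**Corollary:** *Under the assumptions of Theorem 2, let $Z$ be the set of zeros of a genotype $x$. Then*

$$\sum_{i\in Z}|W_i(x)-c_i|\le\beta\sum_{i\in Z}c_i. \tag{8}$$

*Every population in Robbins' proportions satisfies*

$$\sum_iq_i|W_i-c_i|\le\beta\ell,\qquad|\gamma-\ell|\le\beta\ell. \tag{9}$$

**Proof:** For (8), apply Theorem 2 to the face spanned by $x$ and the optimum. Taking expectations gives the first part of (9), because $W_i(x)$ is independent of $x_i$. Integration along the segment from the optimum to $p$ gives the second. □

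## 5 The total selection intensity when heritability is close to one

**Theorem 3** *Let $f>0$ be $\varepsilon$-heritable with $\varepsilon n\le10^{-6}$. Then for UMDA*
$$\max f-W(t)\le\frac{4n}{t+1}\max f\qquad\text{and}\qquad I_{\rm tot}=O(n).$$

**Proof:** We may assume that $f$ is not constant and $\max f=1$. Applying (9) to the genotype $(0,\dots,0)$ gives $\sum c_i\le1/(1-\beta)$. Applying it to the initial population then gives $\gamma(0)\le0.6$. So $W\ge0.4$ and $I^2\le(1-W)/W\le3/2$ throughout. Lemma 1 gives $b\ge1/2$, and therefore

$$I(t)^2\le5R(t). \tag{10}$$

We use the logarithmic potential from Haldane's (1957) cost of selection. For a set $L$ of loci put $\Phi_L=\sum_{i\in L}\log(1/p_i)$ and $\ell_L=\sum_{i\in L}q_ic_i$. We claim that

$$\sum_{i\in L}q_i|W_i-c_i|\le2\beta\ell_L\quad\text{implies}\quad\Phi_L(t)-\Phi_L(t+1)\ge\ell_L/5. \tag{11}$$

The decrease equals $\sum_L\log(1+u_i)$ with $u_i=q_iW_i/W$. We have $1+u_i\le1/W$, and $u_i\ge-\beta\ell/W$ by (9). So $u_i\in[-1/2,3/2]$. On this interval $\log(1+u)\ge\min(u/2,2u)$, and the right side has Lipschitz constant 2. The decrease is thus at least $(1/2-4\beta)\ell_L/W$, which proves (11).

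By (9), we may apply (11) to the set of all loci. This gives $\sum_t\ell(t)\le5n\log2$ and $\sum_t\gamma(t)\le4n$. The first assertion follows because $\gamma$ decreases.

Let *stage* $j$ consist of the $N_j$ generations with $y_j/2<\gamma\le y_j$, where $y_j=2^{-j}$. The responses in this stage add up to at most $y_j$. By (10), its intensities add up to at most $\sqrt{5N_jy_j}$. We know that $\sum N_jy_j\le8n$, and we have to show $\sum\sqrt{N_jy_j}=O(n)$.

Let $L_j=\{i:c_i>4y_j\}$. Call stage $j$ *crowded* if $\sum_{i\notin L_j}c_i>y_j/4$. The number of crowded stages is at most
$$\sum_i\ \sum_{j:\,c_i\le4y_j}4c_i/y_j\le32n .$$
By the Cauchy–Schwarz inequality they contribute at most $16n$.

In any other stage, (9) gives $\ell_{L_j}\ge y_j/5$. Group these stages by the set $L=L_j$. At most $n$ nonempty sets occur, so it suffices to show that each group contributes $O(1)$.

Fix $L$ and put $c_L=\min_Lc_i$. Let $t_0$ be the first generation with $\gamma\le c_L/4$. No stage of the group begins earlier. From $t_0$ on we have $\ell\le c_L/3$. Hence $\sum_Lq_i\le\ell_L/c_L\le1/3$ and $\Phi_L\le2\ell_L/c_L\le1$. By (8) and the independence of the loci,
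$$\sum_{i\in L}q_i|W_i-c_i|\le\beta\,E\Big[1_{\{Z\cap L\ne\emptyset\}}\sum_{i\in Z}c_i\Big]\le\beta\Big(\ell_L+\ell\sum_{i\in L}q_i\Big)\le2\beta\ell_L .$$
So (11) applies, and $\Phi_L$ shrinks by at least the factor $1-c_L/10$ per generation. After $\lceil(10/c_L)\log(c_L/y_j)\rceil$ generations it is at most $y_j/c_L$. Each generation of stage $j$ lowers it by at least $y_j/25$, so at most $25/c_L$ of them can follow. Therefore
$$N_jy_j=O\big((y_j/c_L)\log(c_L/y_j)\big).$$
The square roots of these bounds, summed over $y_j<c_L/4$, give $O(1)$. □

**Remark:** The order $n$ is attained by the linear function $M+\sum3^{-i}x_i$ with large $M$. In the limit (12) below, locus $i$ moves by a fixed amount during the time interval $[3^i,3^{i+1}]$. These intervals do not overlap, and (4) applies.

## 6 A two-locus criterion for heritability

Our examples must be heritable in every population. This can be verified pointwise.

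**Definition:** A smooth function $F$ on a box is *$\kappa$-tame* if $|\partial_{ij}F|\le\kappa(|\partial_iF|+|\partial_jF|)$ everywhere, for all $i$ and $j$, including $i=j$.

**Lemma 2** *Let $F$ be $\kappa$-tame on $[0,1]^n$, with $\kappa\le1/12$ and $4\kappa^2n<1$. Then its restriction to $\{0,1\}^n$ is $4\kappa^2n$-heritable.*

**Proof:** Fix a genotype $x$ and loci $i\ne j$. Let $\Gamma$ be the maximum of $|\partial_iF|+|\partial_jF|$ on the square through $x$ in these two directions. Each of the two derivatives varies by at most $3\kappa\Gamma$ on the square. By the mean value theorem $|W_i(x)|+|W_j(x)|\ge(1-6\kappa)\Gamma\ge\Gamma/2$. Also $|W_{ij}(x)|\le\kappa\Gamma$. Hence
$$W_{ij}(x)^2\le8\kappa^2\big(W_i(x)^2+W_j(x)^2\big).$$
Multiply by $v_iv_j$, take expectations and sum over $i<j$. Applying (1) to the derivatives of $W$ gives
$$Y:=\sum_k\binom k2V_k\le2\kappa^2n\sum_kkV_k\le2\kappa^2n\,(V+Y).$$
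So $V-V_A\le Y\le4\kappa^2nV$. □

## 7 A fitness function with a long delay

We take $f=M+g$ with a large constant $M$. As $M\to\infty$, the gene frequencies follow the equation

$$\frac d{d\tau}\log\frac{p_i}{q_i}=W_i(p),\qquad p_i(0)=\tfrac12, \tag{12}$$

where $W$ is now the average of $g$ (see Appendix 2). We call $\log(p_i/q_i)$ the *logit* of locus $i$. From here on $n$ is sufficiently large.

The first part of $g$ is a binary counter with $O(\log n)$ digits. Each digit is stored in two blocks of loci. While a higher digit is 0, one of its blocks is weakly favoured and the other is strongly opposed. The lowest digit decides which. A higher digit can therefore change only after the lower digits have come to rest. An opposed allele needs time to recover, and each count will at least double the age of the run.

The nesting of the digits follows the product and reorientation constructions of Schurr and Szabó (2004) and Matoušek and Szabó (2006). Slow recovery also drives the bounds of Anagnostides et al. (2026). Here both have to be realized by a tame function.

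**Parameters.** Fix a smooth $\omega:\mathbb R\to[0,1]$ with $\omega=1$ on $(-\infty,1/4]$ and $\omega=0$ on $[1/2,\infty)$. Let $\eta$ be a small and $B\ge12$ a large absolute constant. Put
$$k=\lceil2\log_2n\rceil+3,\qquad\rho_j=B^j,\qquad w_j=\eta^{k-j},\qquad\delta_j=\sqrt{\mu/(w_j\rho_j)}\quad(1\le j\le k).$$
Here $\mu\le n^{-2}$ is a fixed negative power of $n$, so small that

$$\rho_j\delta_j\eta^{-2k}\le1/n\quad\text{for all }j. \tag{13}$$

There are $k$ *levels*, each with two blocks of $m$ loci, where $\sqrt n\le m\le n/(4k)$. A block in which the fraction of ones is $s$ has the coordinate $z=8s-6$. All functions of these coordinates are defined on $[-6,6]$.

For level $j$ we drop the index from $\rho_j$ and $\delta_j$. We choose a smooth increasing function $e$ with the following properties:

- $e(-6)=\delta$, and $e'=\delta$ on $[-6,-1]$;
- $e(6)=1$, and $e'=\rho\delta^2$ on $[1,6]$;
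- $e'\ge\delta$ on $[-6,1/2]$, and $\rho\delta^2\le e'\le10$ everywhere;
- $e(0)\ge1/40$ and $e(1/2)\le1/10$;
- $|e''|\le\lambda e'$ and $e'\le\lambda e$, with $\lambda=O(\log n)$.

To obtain it, let $e'=1/20$ on $[-1/2,1/2]$ and let $e'$ have a constant height on $[0.7,0.8]$. Interpolate $\log e'$ monotonically in the gaps, with slope $O(\log n)$. By continuity some height in $[1/20,10]$ gives $e(6)=1$. The bound $e'\le\lambda e$ follows by integrating $|e''|\le\lambda e'$.

**The function.** Let $z_1,z_2$ be the coordinates of level $j$, and $y$ those of the lower levels. Let $y^-$ be $y$ with the two coordinates of level $j-1$ negated. Write $e_a=e(z_a)$ and $u=e_1e_2$. Starting from $G_0=0$, define

$$G_j=u+\omega(u)\Big[\eta\,G_{j-1}(y)-\rho\delta\sum_{a=1}^2\alpha_a\big(G_{j-1}(y)\big)e_a\Big]+\eta\,\omega(1-u)\,G_{j-1}(y^-). \tag{14}$$

The functions $\alpha_1,\alpha_2$ take values in $[0,1]$ and depend on the level. For $j=1$ they are zero. For $j\ge2$ they read the lowest digit, as follows.

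Call a level *settled* at a point if its coordinates are both at most $-1$ or both at least $1$. Settled levels are given orientations $o_j$ and digits $d_j$ from the top down. The top orientation is $+1$. The digit $d_j$ is 1 if $o_jz_1,o_jz_2\ge1$, and 0 otherwise. The next orientation is $o_{j-1}=(-1)^{d_j}$.

If all levels of $y$ are settled, induction in (14) gives
$$G_{j-1}(y)=\sum_{i<j}d_i\eta^{j-1-i}+O(\eta^{2k}/n),$$
with level $j-1$ taken as the top. The sums for different digit strings differ by at least $\eta^k/2$. So we can choose smooth $\alpha_1,\alpha_2$ with $\alpha_1\alpha_2=0$ and first two derivatives $O(\eta^{-2k})$, such that at these points
$$(\alpha_1,\alpha_2)=(0,1)\ \text{ if }d_1=0,\qquad(\alpha_1,\alpha_2)=(1,0)\ \text{ if }d_1=1 .$$

Finally put $G=G_k$ and

$$g=G+\frac1n\big[\omega(G)\,A+\omega(1-G)\,U\big]. \tag{15}$$

Here $A$ and $U$ are functions of the other $r=n-2km$ loci. They are chosen in the next section. For now we use only $|A|,|U|\le2$.

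**Derivatives.** By induction $|G_j|\le2$. Let $a'$ denote the partner of block $a$ in level $j$. For small $\eta$, (13) and (14) give

$$\partial_aG_j=e'(z_a)\,(e_{a'}-\rho\delta\alpha_a)\quad(u\le\tfrac14),\qquad\frac12\le\frac{\partial_aG_j}{e'(z_a)\,e_{a'}}\le\frac32\quad(u\ge\tfrac14). \tag{16}$$

At most one of $\omega(u)$ and $\omega(1-u)$ is nonzero. A derivative of $G_j$ in a lower coordinate is therefore that of $G_{j-1}(y)$ times $\eta\omega(u)(1+O(1/n))$, or that of $G_{j-1}(y^-)$ times $\eta\omega(1-u)$. In particular, all first derivatives of $G_j$ are bounded by 20. For block $a$ of level $j$ we obtain

$$\partial_ag=\theta\,o\,w_j\,(\partial_aG_j)(oz_1,oz_2,y),\qquad0\le\theta\le2,\quad o=\pm1. \tag{17}$$

If the levels above $j$ are settled, then $\theta\ge1/2$ and $o=o_j$.

**The run.** We use the time $t=1+8\mu\tau/m$. By symmetry the loci of a block have a common frequency $p$. Put $\bar z=8p-6$.

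A level of the *population* is settled if its two values $\bar z$ are both at most $-5/4$ or both at least $5/4$. Its digit and orientation are read from the $\bar z$. The *depth* of a block is the distance of its logit from the interval of logits with $|\bar z|\le5/4$. Initially all digits are 0 and all depths equal $\log(19/13)>1/3$.

When the levels above $j$ are settled, the *position* of a block of level $j$ is $o_j\bar z$. The rate at which it *rises* is $o_j$ times the derivative of its logit. When the levels below $j$ are settled, block $a$ is *leading* if $\alpha_a=0$.

**Lemma 3** *There are constants $0<c\le1\le C$, independent of $B$, such that the following holds for the blocks of level $j$.*

*(a) A depth grows at rate at most $C$.*

*(b) If level $j$ is settled, a depth falls at rate at most $C/\rho_j$.*

*(c) If the higher levels are settled, a block whose partner has position at least $1/4$ rises at rate at least $c$.*

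*(d) If all other levels are settled, a leading block with position at most $1/4$ rises at rate at least $c/\rho_j$.*

*(e) If all levels are settled and $d_j=0$, a block which is not leading gains depth at rate at least $c$.*

**Proof:** The logit of block $a$ has derivative $E[\partial_ag]/\mu$, where one locus of the block is replaced by a uniform variable on $[0,1]$. By Hoeffding's inequality, all coordinates lie within $1/4$ of their values $\bar z$, except with probability $\exp(-\Omega(\sqrt n))$. The exception contributes $o(1/\rho_k)$. Otherwise we use (17) and $w_j\rho\delta^2=\mu$. The five claims then follow from these consequences of (16).

(a) If $z_a\le-1$, then $\partial_aG_j\ge-\rho\delta^2$. If $z_a\ge1$, then $\partial_aG_j\le\frac32\rho\delta^2$.

(b) If $z_1,z_2\le-1$, then $\partial_aG_j\le6\delta^2$. If $z_1,z_2\ge1$, then $\partial_aG_j>0$.

(c) If $z_{a'}\ge0$, then $\partial_aG_j\ge\rho\delta^2/80$.

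(d) If $\alpha_a=0$ and $z_a\le1/2$, then $\partial_aG_j\ge\delta^2/2$.

(e) If $\alpha_a=1$ and $z_1,z_2\le-1$, then $\partial_aG_j\le(6-\rho)\delta^2\le-\rho\delta^2/2$. □

**Lemma 4** *Let $t^*$ be the first time at which both blocks of level $k$ have $\bar z\ge1/4$. If the constant $B$ is large enough, then $2^{4n^2-1}\le t^*<\infty$. After $t^*$ both logits grow at rate at least $c$.*

**Proof:** Call the leading blocks of levels with digit 0 *waiting*. We construct times $t_N$ for $0\le N<2^k$, with $t_0=1$ and $t_{N+1}\ge2t_N$. At time $t_N$:

- all levels are settled, and $\sum d_j2^{j-1}=N$;
- every waiting block has depth at least $\max(c_1t_N,1/3)$.

Below, $C_2,C_3\ge1$ depend only on $c$ and $C$. We put $c_1=c/(4C_3)$ and choose $B$ last. The conditions hold for $N=0$. By (a), every depth at time $t$ is at most $Ct$.

Given $t_N$ with $N<2^k-1$, let $j$ be the lowest level with $d_j=0$. As long as all levels are settled, the blocks which are not waiting gain depth at rate at least $c$, by (c) and (e). Let $t'$ be the first time after $t_N$ at which a depth is zero. By (d) applied to level $j$,
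$$t'\le C_2\rho_jt_N .$$
By (b), a waiting block above level $j$ keeps a positive depth, while its level is settled, up to the time

$$t_N+c_1B\rho_jt_N/C>C_2C_3\rho_jt_N. \tag{18}$$

So the block which reaches depth zero at $t'$ is a leading block of level $j$. By (b), $t'-t_N\ge\rho_j\max(c_1t_N,1/3)/C$. For large $B$ this gives
$$t'\ge2t_N\qquad\text{and}\qquad t'\ge\rho_j/(3C).$$

Let $t''$ be the first time after $t'$ at which both positions of level $j$ are at least $5/4$, or a block of another level has depth zero. Until $t''$ the other levels are settled. By (d), the leading block reaches position $1/4$ within time $O(\rho_j)=O(t')$ and does not fall below it again. Its partner has depth $O(t')$, so by (c) it passes $5/4$ within a further time $O(t')$. Then (c) applies to the leading block too. Hence $t''\le C_3t'$, where $C_3$ depends only on $c$ and $C$.

No block of another level has depth zero at $t''$. For the waiting blocks this follows from (18). Each of the others had depth at least $c(t'-t_N)\ge ct'/2$ at time $t'$. By (b) it has since lost at most $CC_3t'/B$. For large $B$ its depth is still at least
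$$ct'/4\ge\max(c_1t'',1/3).$$

Put $t_{N+1}=t''$. The digit $d_j$ is now 1. This reverses $o_{j-1}$, which turns $d_{j-1}$ from 1 to 0, and so on downwards. The digits therefore represent $N+1$. Since $d_1$ has changed, the two blocks of each higher level with digit 0 have exchanged roles. So none of the blocks now waiting was waiting before, and all of them have the required depth.

Level $k$ stays settled with digit 0 until $t_{2^{k-1}-1}$, and it has digit 1 at $t_{2^{k-1}}$. Since $2^{k-1}\ge4n^2$, the bounds on $t^*$ follow. The last assertion is (c). □

## 8 A run through all allele combinations

The delay alone is only slow motion. We now turn it into a long path.

**Theorem 4** *There is an absolute constant $C_0$ with the following property. Let $n$ be sufficiently large and $4C_0^2\log^4n/n\le\varepsilon<1$. Then there are an $\varepsilon$-heritable function $g$ and a set of*
$$r\ge n-C_0\sqrt{n/\varepsilon}\,\log^2n\ge n/2$$
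*loci such that, for all sufficiently large $M$, UMDA on $f=M+g$ behaves as follows.*

*(i) Each of the $2^r$ allele combinations at these loci has frequency above $0.99$ in some generation.*

*(ii) $I_{\rm tot}\ge2^r$.*

*(iii) $b(t)\ge1-2\varepsilon$ in every generation.*

*Statements (i) and (ii) also hold for two-parent recombination with uniform crossover.*

**Proof:** Write $s_j=2x_j-1$ for the $r$ loci outside the blocks. In (15) we take

$$A=\sum_{j=1}^r\iota^{j-1}\nu_js_j,\qquad U=\sum_{j=1}^r\iota^{j-1}s_1s_2\cdots s_j,\qquad\iota=4^{-n}, \tag{19}$$

with $\nu_1=-1$ and $\nu_j=1/2+2^{-j}$ for $j\ge2$. Note that $|\nu_j|-\nu_{j+1}=2^{-j-1}$ for all $j$. The function $U$ is a form of the cube of Klee and Minty (1972).

Appendix 1 shows that $g$ is $O(\log n/m)$-tame on $[0,1]^n$. Let $m$ be a large constant times $\sqrt{n/\varepsilon}\,\log n$, rounded up. Then $g$ is $\varepsilon$-heritable by Lemma 2. For a suitable $C_0$ we have $2km\le C_0\sqrt{n/\varepsilon}\,\log^2n\le n/2$. Statement (iii) follows from Lemma 1, since $I=O(1/M)$.

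We prove (i) first for the solution of (12). Put $P(t)=E\,\omega(G)$ and $Q(t)=E\,\omega(1-G)$, so that $P+Q\le1$.

Before $t^*$, one coordinate of level $k$ is at most $1/2$ with probability $1-o(1)$. In that case $u\le1/10$ and $G\le1/4$. Hence $P\ge10/11$ and $Q\le P/10$. By Lemma 4,
$$\Theta:=\int_1^{t^*}P\,dt\ge2^{3n^2}.$$
If both coordinates of level $k$ are at least 1, then $G\ge3/4$. A block with frequency $p$ has $z<1$ with probability at most $8(1-p)$, by Markov's inequality. So Lemma 4 also gives

$$\int_{t^*}^\infty P\,dt\le\int_{t^*}^\infty(1-Q)\,dt=O(1). \tag{20}$$

Put $\Lambda_j=\iota^{j-1}\Theta m/(8\mu n)\ge2^{n^2}$, and write the logit of locus $j$ as $2\Lambda_jX_j$. The mean of $s_j$ is $\bar s_j=\tanh(\Lambda_jX_j)$. Equation (12) becomes

$$\Theta\,\dot X_j=P\nu_j+Q\,\bar s_1\cdots\bar s_{j-1}\,(1+O(\iota)),\qquad X_j(1)=0. \tag{21}$$

Until $t^*$, each $X_j$ moves in the direction of $\nu_j$ at speed at least $P/(3\Theta)$. Moreover $X_1(t^*)\le-1/2$. By (20), $X_1$ then reaches $1/2$ at some first time $t^{**}$. Equation (21) for $j=1$ shows that $\int_1^{t^{**}}Q\,dt=O(\Theta)$.

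The terms containing $Q$ almost cancel in the following derivative:

$$\Theta\,\frac d{dt}\Big[X_{j+1}-\frac{\log\cosh(\Lambda_jX_j)}{\Lambda_j}\Big]=P\,(\nu_{j+1}-\nu_j\bar s_j)+O(\iota)\,Q. \tag{22}$$

Before $t^*$ we have $\nu_j\bar s_j=|\nu_j||\bar s_j|$ and $1-|\bar s_j|\le2\exp(-2\Lambda_j|X_j|)$. The lower bound on the speed gives
$$\frac1\Theta\int_1^{t^*}(1-|\bar s_j|)\,P\,dt\le\frac3{\Lambda_j}.$$
Integrate (22), using this estimate before $t^*$ and (20) afterwards. Since $\log\cosh\xi$ differs from $|\xi|$ by at most $\log2$, we obtain

$$X_{j+1}=|X_j|-2^{-j-1}+O(\iota)\qquad(t^*\le t\le t^{**}). \tag{23}$$

Thus each locus follows a folded copy of the motion of the preceding one.

Let $\sigma\in\{-1,1\}^r$ be any allele combination. Define
$$X_r^\sigma=\sigma_r2^{-r-1},\qquad X_j^\sigma=\sigma_j\big(X_{j+1}^\sigma+2^{-j-1}\big).$$
Downward induction gives $2^{-r-1}\le\sigma_jX_j^\sigma\le2^{-j}-2^{-r-1}$. So these numbers satisfy (23) without the error term, and $|X_1^\sigma|<1/2$. At some time in $[t^*,t^{**}]$ we have $X_1=X_1^\sigma$. At that time (23) yields
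$$|X_j-X_j^\sigma|=O(r\iota)\le2^{-r-2}\quad\text{for all }j.$$
Each logit then has the sign $\sigma_j$ and size at least $2^{n^2-n-1}$. The combination $\sigma$ has frequency above $0.999$.

By Appendix 2, both algorithms approach the solution of (12) uniformly up to time $t^{**}$ as $M\to\infty$. This proves (i). Between two successive takeovers some gene frequency changes by more than $0.98$. By (4), $I_{\rm tot}\ge1.96\,(2^r-1)\ge2^r$. □

**Corollary:** *If $\varepsilon<1$ and $\varepsilon n/\log^4n\to\infty$, Theorem 4 holds with $r=n-o(n)$. For each fixed $\varepsilon\in(0,1)$, the difference $n-r$ is at most a constant times $\sqrt n\log^2n$.*

**Remark:** The function $U$ orders the genotypes along a Gray code, so it has an adaptive walk through all $2^r$ of them. But it is $O(\iota)$-tame. By Lemma 2 and Theorem 3, UMDA on $M+U$ has total intensity $O(r)$. The long path in Theorem 4 appears because the delay has first driven the gene frequencies close to the boundary.

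## 9 Conclusion

For UMDA with proportionate selection, any positive additive share of the variance, guaranteed at all gene frequencies, ensures convergence to the optimum. A linear bound on the total selection holds at heritability $1-10^{-6}/n$. It fails exponentially at heritability $1-C\log^4n/n$ for a large constant $C$. Slightly below that value, weak selection can lead the population through $2^{n-o(n)}$ allele combinations, which is almost as many as there are genotypes. Every single generation of such a run is predicted accurately by the breeders' equation.

We have not determined the threshold within the factor $\log^4n$, and the upper bound is proved for UMDA only. The examples use doubly exponentially small gene frequencies. They therefore limit what the infinite population theory can deduce from heritability, but they give no running time bounds for finite populations or for algorithms with mutation. Truncation and tournament selection need a separate analysis.

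## Appendix 1

We show that the function $g$ of (15) and (19) is $O(\log n/m)$-tame on $[0,1]^n$.

Suppose $G_{j-1}$ is $\lambda_{j-1}$-tame. On each of the regions $u\le1/2$ and $u\ge1/2$, (14) has the form $G_j=H(e_1,e_2,\phi)$. Here $\phi$ is $G_{j-1}(y)$ or $G_{j-1}(y^-)$, respectively. Let $\omega_*$ be the corresponding factor $\omega(u)$ or $\omega(1-u)$. By (13), all first and second derivatives of $H$ are $O(1)$, and
$$H_\phi=\eta\,\omega_*\,(1+O(1/n)),\qquad H_{\phi\phi}=\omega_*\,O(1/n).$$
There are three cases.

*Two lower coordinates $i,l$.* We have $\partial_{il}G_j=H_\phi\phi_{il}+H_{\phi\phi}\phi_i\phi_l$ and $|\phi_l|\le20$. The defining inequality holds with the constant $\lambda_{j-1}+1$.

*A pair containing a coordinate $a$ of level $j$, with $u\ge1/4$.* By (16), $\partial_aG_j\ge e'(z_a)/8$. Every second derivative involving $a$ is $O(\lambda)\,e'(z_a)$.

*Such a pair with $u\le1/4$.* By (16), $\partial_{aa}G_j=(e''/e')(z_a)\,\partial_aG_j$. For a lower coordinate $i$ we have $\partial_{ai}G_j=O(1/n)\,\phi_i=O(1/n)\,\partial_iG_j$. Finally $\alpha_a=0$ for at least one $a$, and for this $a$
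$$0<\partial_{12}G_j=e'(z_1)e'(z_2)\le\lambda\,e'(z_a)\,e_{a'}=\lambda\,\partial_aG_j .$$

So we may take $\lambda_j=\max(\lambda_{j-1}+1,O(\lambda))$. Hence $G$ is $O(\log n)$-tame.

Now consider $g$. For block coordinates $a,b$,
$$\partial_ag=(1+O(1/n))\,\partial_aG,\qquad\partial_{ab}g=(1+O(1/n))\,\partial_{ab}G+O(1/n)\,\partial_aG\,\partial_bG .$$
Passing from block coordinates to loci multiplies the tameness constant by $8/m$. This covers all pairs of block loci. For a block locus $i$ and one of the other loci $l$, we have $\partial_{il}g=O(1/n)\,\partial_ig$.

With the blocks fixed, $g$ is a constant plus a multiple of either $A$ or $U$. The function $A$ is linear. For $U$ we have $\partial_{ii}U=0$ and, for $i<l$,
$$\partial_iU=2\iota^{i-1}s_1\cdots s_{i-1}(1+O(\iota)),\qquad\partial_{il}U=s_1\cdots s_{i-1}\,O(\iota^{l-1}).$$
So $U$ is $O(\iota)$-tame. Since $m\le n$, all these constants are $O(\log n/m)$. □

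## Appendix 2

We justify the weak selection limit, which is classical (Nagylaki, 1993). The number $n$ and the function $g$ are fixed, and $M\to\infty$. In this appendix constants may depend on $n$ and $g$.

Let $W$ be the average of $g$. For UMDA, a gene frequency changes by $v_iW_i/(M+W)$ per generation. This is Euler's method for $dp_i/d\tau=v_iW_i$, which is (12), with step sizes $1/(M+O(1))$. It converges uniformly on bounded time intervals.

For uniform crossover we use the quantitative form of Geiringer's (1944) theorem (Rabani et al., 1998). After $L$ generations without selection, two given loci descend from the same ancestor with probability $2^{-L}$. Every population is then within $n^22^{-L}$ of Robbins' proportions in total variation.

Selection moves a population by $O(1/M)$, and one round of recombination at most doubles distances. The initial population is in Robbins' proportions. So every generation is within $n^22^{-L}+O(2^L/M)$ of a population in Robbins' proportions. Letting $L$ grow slowly with $M$ makes this distance $o(1)$, uniformly in time. A gene frequency therefore changes by
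$$\frac{\mathrm{cov}(x_i,g)}{M+Eg}=\frac{v_iW_i+o(1)}{M+Eg}.$$
By Gronwall's inequality the gene frequencies have the same limit as for UMDA. The genotype frequencies converge to the corresponding Robbins' proportions. □

## References

Anagnostides, I., Panageas, I., Patris, N., & Sandholm, T. (2026). (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

Baum, L. E., & Eagon, J. A. (1967). An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bulletin of the American Mathematical Society*, 73, 360–363.

Carter, A. J. R., Hermisson, J., & Hansen, T. F. (2005). The role of epistatic gene interactions in the response to selection and the evolution of evolvability. *Theoretical Population Biology*, 68, 179–196.

Chastain, E., Livnat, A., Papadimitriou, C., & Vazirani, U. (2014). Algorithms, games, and evolution. *Proceedings of the National Academy of Sciences*, 111, 10620–10623.

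Geiringer, H. (1944). On the probability theory of linkage in Mendelian heredity. *Annals of Mathematical Statistics*, 15, 25–57.

Haldane, J. B. S. (1957). The cost of natural selection. *Journal of Genetics*, 55, 511–524.

Hansen, T. F. (2013). Why epistasis is important for selection and adaptation. *Evolution*, 67, 3501–3511.

Hill, W. G., Goddard, M. E., & Visscher, P. M. (2008). Data and theory point to mainly additive genetic variance for complex traits. *PLoS Genetics*, 4, e1000008.

Kaznatcheev, A. (2013). Complexity of evolutionary equilibria in static fitness landscapes. arXiv:1308.5094.

Kaznatcheev, A., & Volgering, W. (2026). All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Matoušek, J., & Szabó, T. (2006). Random edge can be exponential on abstract cubes. *Advances in Mathematics*, 204, 262–277.

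Mühlenbein, H. (1997). The equation for response to selection and its use for prediction. *Evolutionary Computation*, 5, 303–346.

Nagylaki, T. (1993). The evolution of multilocus systems under weak selection. *Genetics*, 134, 627–647.

Poelwijk, F. J., Tănase-Nicola, S., Kiviet, D. J., & Tans, S. J. (2011). Reciprocal sign epistasis is a necessary condition for multi-peaked fitness landscapes. *Journal of Theoretical Biology*, 272, 141–144.

Rabani, Y., Rabinovich, Y., & Sinclair, A. (1998). A computational view of population genetics. *Random Structures & Algorithms*, 12, 313–334.

Schurr, I., & Szabó, T. (2004). Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry*, 31, 627–642.
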